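\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\GG}{\mathbb G}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Ll}{\mathcal L}
\newcommand{\Rr}{\mathcal R}
\newcommand{\Ss}{\mathcal S}
\newcommand{\ee}{\mathfrak e}
\newcommand{\vt}{{\vartriangle}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\nm}[1]{\|#1\|_{L^2(\bar\mu)}}

\begin{document}

\title[Sharp rates for least squares in BMC]{Sharp rates for least squares estimation of the transition density in bifurcating Markov models}
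\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the rate of convergence of the least squares estimator of the transition density of a bifurcating Markov chain, over models with bracketing entropy $O(\delta^{-\gamma})$, $0<\gamma<2$. The known bound, due to Bitseki Penda, gets worse once the ergodicity rate $\alpha$ exceeds $1/2$ and is void for $\alpha\ge1/\sqrt2$. Under the same assumptions, we show that the squared risk at generation $n$ is $O(2^{-2n/(2+\gamma)})$ for every $\alpha<1$. If the mean transition is no longer assumed to be bounded by a multiple of its invariant law, the rate becomes $2^{-2n/(2+\gamma)}+\alpha^n$, and no estimator does better. There is thus a true phase transition, located at $\alpha=2^{-2/(2+\gamma)}$. Both statements are cases of one formula, which also covers weaker entropy conditions and chains that are not uniformly ergodic. In every case we prove a minimax lower bound that matches up to a constant.
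\end{abstract}

\maketitle

\section{Introduction}

We begin with the model and the notation. All sets and functions are Borel. The integral of $g$ against a measure $\mu$ is written $\mu g$ or $\mu(g)$.

\subsection{The binary tree}

The $m$-th generation is $\GG_m=\{0,1\}^m$, and $\GG_0$ consists of the root $\emptyset$. We put $\TT_n=\bigcup_{m\le n}\GG_m$ and $\TT=\bigcup_m\GG_m$. The daughters of $u\in\TT$ are $u0$ and $u1$, and $|\GG_n|=2^n$.

\subsection{Bifurcating Markov chains}

Fix a probability $\nu$ on $\RR$ and a Markov kernel $\Pp$ from $\RR$ to $\RR^2$.

\begin{defi}
Real random variables $(X_u)_{u\in\TT}$ form a bifurcating Markov chain (BMC) with initial law $\nu$ and transition $\Pp$, relative to a filtration $(\Ff_m)$, if $X_\emptyset$ has law $\nu$ and the following holds for each $m$. The variables $X_u$, $u\in\GG_m$, are $\Ff_m$-measurable, and given $\Ff_m$ the pairs $(X_{u0},X_{u1})$, $u\in\GG_m$, are independent with laws $\Pp(X_u,\cdot)$.
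\end{defi}

Iterating, we get the branching property: given $\Ff_m$, the subtrees rooted at the vertices $u\in\GG_m$ are independent BMCs started at $X_u$. We write $\E_x$ for the expectation when $\nu=\delta_x$.

\begin{assumption}\label{ass:dens}
$\Pp(x,dy\,dz)=\Pp(x,y,z)\,dy\,dz$, where $\Pp(x,y,z)\le M$ for some $M\ge1$.
\end{assumption}

\subsection{Quantities attached to a bifurcating Markov chain}

The trait along a uniformly chosen lineage is a Markov chain with kernel
\[
\Qq(x,B)=\tfrac12\big(\Pp(x,B\times\RR)+\Pp(x,\RR\times B)\big).
\]
Under our assumptions $\Qq$ will have a unique invariant probability $\mu$. For $f$ on $\RR^3$, let $\Pp f(x)=\int f(x,y,z)\Pp(x,dy\,dz)$. With $X_u^\vt=(X_u,X_{u0},X_{u1})$, we use the measures
\begin{gather*}
\mu^\vt=\mu(dx)\Pp(x,dy\,dz),\qquad \bar\mu=\mu(dx)\,dy\,dz,\\
\mu_n=\frac1{|\GG_n|}\sum_{u\in\GG_n}\delta_{X_u},\qquad
\mu_n^\vt=\frac1{|\GG_n|}\sum_{u\in\GG_n}\delta_{X_u^\vt}.
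\end{gather*}

\subsection{A short account of earlier work}

Cowan and Staudte \cite{CS} introduced bifurcating autoregressions for cell lineage data, and Guyon \cite{Guyon} built the general limit theory. The geometric rate $\alpha$ at which $\Qq^m$ approaches $\mu$ competes with the growth of the tree. Deviation bounds for empirical means change form at $\alpha=1/2$ \cite{BDG}, and the central limit theorem changes at $\alpha=1/\sqrt2$ \cite{BD}. Bitseki Penda, Hoffmann and Olivier \cite{BHO} estimate $\Pp$ by a quotient of wavelet estimators. They obtain nearly minimax rates when $\alpha<1/2$, on a compact set where the density of $\mu$ is bounded below, and they leave aside non-uniform ergodicity. The closest work is that of Bitseki Penda \cite{BP}, who studies a least squares estimator over general entropy classes for the global loss $L^2(\bar\mu)$. We recall the main theorem of \cite{BP} in Section~\ref{sec:ls}. In Section~\ref{sec:cv} we replace it by a sharp statement under weaker assumptions.

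Several ideas used below come from elsewhere. The least squares contrast appears in Lacour \cite{Lacour} for Markov chains and in Sugiyama et al.\ \cite{Sug} for conditional densities. Lacour and Sart \cite{Sart} bound a random loss first, and Sart then passes to a deterministic one. The use of one-sided comparisons in place of concentration is due to Mendelson \cite{Men}; Ziemann and Tu \cite{ZT} used it to reduce the role of mixing for time series. For finite-state chains, Bensimon, Kontorovich and Wolfer \cite{BKW} recently obtained mixing-free bounds for a different loss. Deb and Mukherjee \cite{DM} found a trade-off between dependence and $L^p$ bracketing entropy for polynomially mixing stationary sequences, and our formula is a trade-off of the same kind. None of these works concerns data indexed by a tree.

\section{The least squares estimator of $\Pp$}\label{sec:ls}

For a function $g$ on $\RR^3$, set
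\[
\bar g(x)=\int_{\RR^2}g(x,y,z)^2\,dy\,dz,\qquad
\Rr(g)=\|g\|_\infty\vee\sup_x\int_{\RR^2}|g(x,y,z)|\,dy\,dz .
\]
A \emph{model} is a nonempty class $\Gg$ of functions with $\Rr(g)\le M$. We put $\overline\Gg=\{\bar g:g\in\Gg\}$. For a deterministic $\lambda_n\ge0$, the estimator $\widehat\Pp$ of \cite{BP} minimizes over $\Gg$ the criterion
\begin{equation}\label{eq:crit}
\tfrac12\,\mu_n\bar g-\mu_n^\vt g+\lambda_n\Rr(g)^2 .
\end{equation}
We allow any measurable choice of $\widehat\Pp\in\Gg$ that attains the infimum up to $2^{-n}$.

For $2\le p\le\infty$ and $f$ on $\RR^3$, consider the seminorm
\[
d_p(f)=\big\|(\Qq\Pp f^2)^{1/2}\big\|_{L^p(\mu)} .
\]
A function of $x$ alone is regarded as a function on $\RR^3$. The entropy $\Hh_B(\delta,\Gg,d_p)$ is the logarithm of the least number of brackets $[l,u]=\{g:l\le g\le u\}$ with $d_p(u-l)\le\delta$ that cover $\Gg$.

\begin{assumption}\label{ass:ent}
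For some $A>0$, $\gamma\in(0,2)$ and $p\in[2,\infty]$,
\[
\Hh_B(\delta,\Gg,d_p)\vee\Hh_B(\delta,\overline\Gg,d_p)\le A\delta^{-\gamma},\qquad 0<\delta\le1 .
\]
\end{assumption}

This assumption weakens as $p$ decreases, and $d_2$ is the usual norm of $L^2(\mu^\vt)$. The entropy condition of \cite{BP} is the case $p=\infty$, with a supremum instead of an essential supremum. The restriction $\gamma<2$ is implicit there, through the entropy integral.

The main theorem of \cite[Theorem 4.1]{BP} also assumes that $\Pp\in\Gg$, that $\Qq$ is uniformly ergodic with rate $\alpha$ (see \eqref{eq:unif}), and that
\begin{equation}\label{eq:dom}
\Qq(x,\cdot)\le L\mu\quad\text{for some $L$ and all $x$}.
\end{equation}
Put $e_\alpha=1\wedge\log_2(1/\alpha)$. Once its notation is expanded, that theorem says that
\begin{equation}\label{eq:old}
\nm{\widehat\Pp-\Pp}^2=O_\PP(\lambda_n)\quad\text{if}\quad\lambda_n\to0\ \text{ and }\ \lambda_n|\GG_n|^{2(2e_\alpha-1)/(2+\gamma)}\to\infty .
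\end{equation}
No such sequence $\lambda_n$ exists when $\alpha\ge1/\sqrt2$.

\section{One-sided maximal inequalities for bifurcating Markov chains}\label{sec:max}

We work under either of the next two assumptions. In both, $\mu$ is an invariant probability of $\Qq$, and the inequalities hold for all $x$, all bounded $g$ and all sets $B$.

\begin{assumption}[Uniform ergodicity]\label{ass:U}
There are $R,L\ge1$, $\alpha\in(0,1)$ and $\rho\in[0,1)$ such that
\begin{align}
|\Qq^mg(x)-\mu g|&\le R\alpha^m\|g\|_\infty, && m\ge0,\label{eq:unif}\\
\Qq^m(x,B)&\le L\big(\mu(B)+\rho^m\big), && m\ge1.\label{eq:rho}
\end{align}
The initial law is arbitrary.
\end{assumption}

\begin{assumption}[Non-uniform ergodicity]\label{ass:V}
There are $R\ge1$, $\alpha\in(0,1)$ and $V:\RR\to[0,\infty)$ such that
\[
|\Qq^mg(x)-\mu g|\le V(x)\alpha^m\|g\|_\infty\quad\text{and}\quad\nu\Qq^mV\le R,\qquad m\ge0 .
\]
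\end{assumption}

\begin{rem}\label{rem:rho}
Condition \eqref{eq:rho} is not a restriction, since \eqref{eq:unif} implies it with $\rho=\alpha$ and $L=R$. It serves to introduce the parameter $\rho$, which governs the rate and may be much smaller than $\alpha$. The domination \eqref{eq:dom} is exactly the case $\rho=0$.

More generally, suppose that Doeblin's condition holds: for some $l\ge1$, $\varepsilon>0$ and $\eta\in(0,1)$, we have $\sup_x\Qq^l(x,B)\le\eta$ whenever $\mu(B)\le\varepsilon$. Integrating over level sets gives $\|\Qq^lg\|_\infty\le\mu g/\varepsilon+\eta\|g\|_\infty$ for $g\ge0$. By iteration,
\[
\|\Qq^{lj}g\|_\infty\le\frac{\mu g}{\varepsilon(1-\eta)}+\eta^j\|g\|_\infty ,
\]
so \eqref{eq:rho} holds with $\rho=\eta^{1/l}$. In particular, every $\rho>0$ is admissible if the densities $d\Qq(x,\cdot)/d\mu$ are uniformly integrable. See Hennion \cite{Hen} for the link between such conditions and the essential spectral radius of $\Qq$.
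\end{rem}

Define $\ee\in(0,1]$ by
\begin{equation}\label{eq:e}
\frac1\ee=
\begin{cases}
1\vee\dfrac{\log2}{\log(1/\rho)}&\text{under Assumption \ref{ass:U} (so $\ee=1$ if $\rho\le1/2$)},\\[3mm]
1+\dfrac{\log2}{\log(1/\alpha)}&\text{under Assumption \ref{ass:V}}.
\end{cases}
\end{equation}
Our rate $r_n$ is given by
\begin{equation}\label{eq:rate}
\frac1\beta=\max\Big\{1+\frac\gamma2,\ \frac1\ee+\frac\gamma p\Big\},\qquad r_n=|\GG_n|^{-\beta},
\end{equation}
with one exception. In the \emph{critical case}, meaning Assumption \ref{ass:U} with $\rho=1/2$ and $p=2$, we set $r_n=(n/|\GG_n|)^{\beta}$.

From now on, $c$ and $C$ denote positive constants that depend only on $M$, $A$, $\gamma$, $p$, $R$, $L$, $\alpha$ and $\rho$. Their values may change between occurrences. Let $N_n=2^n/n$ under Assumption \ref{ass:U} with $\rho=1/2$, and $N_n=2^n$ otherwise.

The difference $\mu_ng-\mu g$ can be as large as $\alpha^n$, so we do not try to bound it. We only compare $\mu_ng$ and $\mu g$ up to a constant factor, for nonnegative $g$.

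\begin{lem}\label{lem:comp}
Suppose that Assumption \ref{ass:U} or \ref{ass:V} holds. Let $n\ge1$ and $h\ge1$, and let $\mathcal A$ be a family of at most $e^h$ functions from $\RR$ to $[0,1]$. Then
\[
\E\max_{g\in\mathcal A}\Big[(\mu_ng-C\mu g)_++(\mu g-C\mu_ng)_+\Big]\le C\Big(\frac h{N_n}\Big)^{\ee}.
\]
\end{lem}

Chaining extends the second comparison to classes of excess losses, which may change sign.

\begin{thm}\label{thm:max}
Suppose that Assumption \ref{ass:U} or \ref{ass:V} holds, and let $\gamma\in(0,2)$ and $p\in[2,\infty]$. Let $\Ll$ be a class of functions $f:\RR^3\to[-\frac12,\frac12]$ with $\Pp f^2\le2\Pp f$, and assume that $\Hh_B(\delta,\Ll,d_p)\le A\delta^{-\gamma}$ for $0<\delta\le1$. Then for every $n\ge2$ there is a random variable $Z_n\ge0$ such that $\E Z_n\le Cr_n$ and
\[
c\,\mu^\vt f\le\mu_n^\vt f+Z_n\qquad\text{for all }f\in\Ll .
\]
\end{thm}

\section{The rate of convergence and its optimality}\label{sec:cv}

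Our main result is the following oracle inequality, together with the lower bound that follows it.

\begin{thm}\label{thm:upper}
Suppose that Assumptions \ref{ass:dens} and \ref{ass:ent} hold, together with Assumption \ref{ass:U} or \ref{ass:V}. Then for all $n\ge2$ and all $\lambda_n\ge0$,
\[
\E\nm{\widehat\Pp-\Pp}^2\le C\Big(\inf_{g\in\Gg}\nm{g-\Pp}^2+\lambda_n+r_n\Big).
\]
\end{thm}

The choice $\lambda_n=0$ is allowed. Hence, when $\Pp\in\Gg$, the rate $r_n$ is reached without any knowledge of $\alpha$, $\rho$, $\gamma$ or $p$. It cannot be improved, even if the chain is stationary and all earlier generations are observed.

\begin{thm}\label{thm:lower}
Fix $\gamma\in(0,2)$, $p\in[2,\infty]$ and $\alpha\in(0,1)$. Choose either Assumption \ref{ass:U} with some $\rho\in[0,\alpha]$, or Assumption \ref{ass:V}. There is a model $\Gg$ of continuous transition densities, not depending on $n$, with the following properties.
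\begin{enumerate}
\item For every $\Pp\in\Gg$, the BMC with transition $\Pp$ and $\nu=\mu$ satisfies the chosen assumption and Assumptions \ref{ass:dens} and \ref{ass:ent}, with $M=1$, $L=2$ and $A=R=3$. The densities of $\Qq$ and $\mu$ are at most $1/2$.
\item For every $n\ge1$ and every estimator $\widetilde\Pp$ based on $(X_u)_{u\in\TT_{n+1}}$,
\[
\sup_{\Pp\in\Gg}\PP\big(\nm{\widetilde\Pp-\Pp}^2\ge c\,r_n\big)\ge c .
\]
\end{enumerate}
\end{thm}

We spell out four cases of \eqref{eq:rate}.

\begin{cor}\label{cor}
Suppose that Assumptions \ref{ass:dens} and \ref{ass:ent} hold, that $\Pp\in\Gg$ and that $\lambda_n=O(r_n)$. Then $\E\nm{\widehat\Pp-\Pp}^2=O(r_n)$, with $r_n$ as below. Each rate is optimal in the sense of Theorem \ref{thm:lower}.
\begin{enumerate}
\item Under \eqref{eq:unif} and \eqref{eq:dom}, for all $\alpha$ and $p$: $r_n=|\GG_n|^{-2/(2+\gamma)}$.
\item Under \eqref{eq:unif} alone, for $p=\infty$: $r_n=|\GG_n|^{-2/(2+\gamma)}\vee\alpha^n$.
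\item Under \eqref{eq:unif} alone, for $p=2$: $r_n=|\GG_n|^{-2e_\alpha/(2+e_\alpha\gamma)}$, multiplied by $n^{2/(2+\gamma)}$ if $\alpha=1/2$.
\item Under Assumption \ref{ass:V}, for $p=\infty$: $r_n=|\GG_n|^{-2/(2+\gamma)}\vee|\GG_n|^{-\log(1/\alpha)/\log(2/\alpha)}$.
\end{enumerate}
\end{cor}

\begin{rem}
Part (1) contains \eqref{eq:old}. It shows that, under the assumptions of \cite{BP}, the phase transition at $\alpha=1/2$ belongs to the bound and not to the estimator. Parts (2) and (3) use weaker assumptions and still improve on \eqref{eq:old} by a power of $|\GG_n|$ for every $\alpha>1/2$. True phase transitions appear once \eqref{eq:dom} is dropped. They occur at $\alpha=2^{-2/(2+\gamma)}$ in (2), at $\alpha=1/2$ in (3) and at $\alpha=2^{-2/\gamma}$ in (4). The proof of Theorem \ref{thm:lower} shows their cause: a set of $\mu$-measure about $r_n$ may not yet have been visited at generation $n$. Optimality refers to the worst model allowed by the assumptions; a particular model may permit a faster rate.
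\end{rem}

\section{The example of the NBAR process}

Consider the nonlinear bifurcating autoregression \cite{BO}
\[
X_{u0}=f_0(X_u)+\varepsilon_{u0},\qquad X_{u1}=f_1(X_u)+\varepsilon_{u1}.
\]
The noise pairs are independent, with a known centred Gaussian density $g_\varepsilon$ whose marginal variances are $1$. Let $\mathcal K$ be the set of $K$-Lipschitz functions from $\RR$ to $[-K,K]$. Assume that $f_0,f_1\in\mathcal K$, and take
\[
\Gg=\big\{(x,y,z)\mapsto g_\varepsilon(y-h_0(x),z-h_1(x)):h_0,h_1\in\mathcal K\big\}.
\]

Condition \eqref{eq:dom} can fail here. It does fail for the example simulated in \cite{BP}, where $f_0=f_1=f$ and $f(x)=\operatorname{sinc}(2\pi x)$. Indeed, $f(x)<f(0)=1$ for $x\ne0$, so by dominated convergence the densities of $\mu$ and $\Qq$ satisfy
\[
\frac{\mu(y)}{\Qq(0,y)}=\int e^{(f(x)-1)y+(1-f(x)^2)/2}\,\mu(dx)\longrightarrow0\qquad(y\to+\infty).
\]

Theorem \ref{thm:upper} applies nevertheless. The densities $\Qq(x,\cdot)$ have a common positive continuous minorant. This gives \eqref{eq:unif} and bounds the density of $\mu$ from below on compact sets. The densities $\Qq(x,\cdot)$ are also uniformly bounded and tight. Thus $\sup_x\Qq(x,B)\to0$ as $\mu(B)\to0$, and by Remark \ref{rem:rho} we may take $\rho=1/4$.

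For the entropy, we use a partition argument as in \cite[Section 2.7]{VW}. On $[k,k+1)$, the set $\mathcal K$ has a uniform $\delta(1+k^2)$-net of log-cardinality $O(\delta^{-1}(1+k^2)^{-1})$. We sum over $k\in\mathbb Z$ and use that $g_\varepsilon$ is Lipschitz. This covers $\Gg$ by $e^{O(1/\delta)}$ brackets of width $O(\delta(1+x^2))$, hence of $d_\infty$-size $O(\delta)$. The class $\overline\Gg$ has a single element. So $\gamma=1$, and with $\lambda_n=0$ we obtain
\[
\E\nm{\widehat\Pp-\Pp}^2=O(|\GG_n|^{-2/3})
\]
for every $K$ and every initial law.

The linear case $f_0(x)=f_1(x)=ax$, $0<|a|<1$, is not uniformly ergodic. If $\nu$ has a first moment, it satisfies Assumption \ref{ass:V} with $\alpha=|a|$ and $V$ a multiple of $1+|x|$.

\section{Appendix}

We repeatedly use the following consequence of Jensen's inequality. Let $h\ge1$ and $\theta>0$. For at most $e^h$ random variables $\xi_i$,
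\begin{equation}\label{eq:soft}
\max_i\E e^{\theta\xi_i}\le1\quad\Longrightarrow\quad\E\max_i(\xi_i)_+\le\frac{\log(1+e^h)}\theta\le\frac{2h}\theta .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

For $g\in\Gg$, let
\[
f_g=\frac{\bar g-\overline\Pp-2(g-\Pp)}{10M^2},\qquad\phi_g(x)=\int_{\RR^2}(g-\Pp)^2(x,y,z)\,dy\,dz .
\]
Since $\bar g$ and $\overline\Pp$ take values in $[0,M^2]$, we have $|f_g|\le1/2$. Expanding the square gives $\Pp f_g=\phi_g/(10M^2)$. Therefore
\begin{equation}\label{eq:excess}
\nm{g-\Pp}^2=10M^2\,\mu^\vt f_g .
\end{equation}
By Cauchy--Schwarz, $(\bar g-\overline\Pp)^2\le\phi_g\int(g+\Pp)^2dy\,dz\le4M^2\phi_g$. Also $\Pp((g-\Pp)^2)\le M\phi_g$. It follows that
\[
\Pp f_g^2\le\frac{(8M^2+8M)\phi_g}{100M^4}\le2\Pp f_g .
\]
A $\delta$-bracket for $g$ and a $\delta$-bracket for $\bar g$ give a bracket for $f_g$ of size at most $3\delta/(10M^2)$. So Theorem \ref{thm:max} applies to $\Ll=\{f_g:g\in\Gg\}$, with $2A$ in place of $A$.

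Up to a term that does not depend on $g$, the criterion \eqref{eq:crit} equals $5M^2\mu_n^\vt f_g+\lambda_n\Rr(g)^2$. Thus, for any fixed $g\in\Gg$,
\[
c\,\mu^\vt f_{\widehat\Pp}\le\mu_n^\vt f_{\widehat\Pp}+Z_n\le\mu_n^\vt f_g+\lambda_n+2^{-n}+Z_n .
\]
Lemma \ref{lem:comp}, applied to the single function $\Pp f_g$, gives
\[
\E\mu_n^\vt f_g=\E\mu_n(\Pp f_g)\le C\mu^\vt f_g+CN_n^{-\ee}.
\]
Since $\beta\le\ee$ and $\beta<1$, we have $2^{-n}+N_n^{-\ee}\le Cr_n$. We conclude by taking expectations and using \eqref{eq:excess}.\qed

\subsection{Proof of Theorem \ref{thm:max}}

If $\rho=1/2$ and $p>2$, we increase $\rho$ slightly, which preserves \eqref{eq:rho} and leaves $\beta$ unchanged. We may therefore assume that $r_n=N^{-\beta}$, where $N=N_n\ge2$.

Both $\mu^\vt f$ and $\mu_n^\vt f$ will be compared with $\mu_{n-1}(\Qq\Pp f)$. For the second comparison we use chaining with adaptive truncation, as in \cite{Oss,vdG,BP}. We precede it by another stopping rule, acting on generation $n-1$. This rule is needed because a bracket that is narrow under $\mu$ may be wide under $\mu_{n-1}$.

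\subsection*{Step 1: scales and brackets}

Let $S\ge1$ be the least integer with $2^{\gamma S}\ge N$. For $0\le s\le S$, put
\[
t_s=2^{\gamma s}/N,\qquad m_s=t_s^{\ee},\qquad T_s=2^{-s}m_s^{-1/p}.
\]
Then $m_s\le4$, $T_0\ge1$ and $T_S\le2^{-S}\le N^{-1/\gamma}$. Moreover $T_{s-1}/T_s=2^{1+\ee\gamma/p}\in[2,4]$. Let $\Ss=\{s\le S:T_s<1\}$. We claim that
\begin{equation}\label{eq:sum}
T_S+\sum_{s\in\Ss}T_sm_s\le Cr_n .
\end{equation}
We have $T_S\le r_n$, because $1/\gamma>2/(2+\gamma)\ge\beta$. The sequence $T_sm_s$ is geometric. If its ratio is at least $1$, the sum is at most $4ST_S\le CN^{-1/\gamma}\log N\le Cr_n$. Otherwise the sum is at most $Cm_{s_0}$, where $s_0=\min\Ss$. From $T_{s_0-1}\ge1$ we get $2^{(s_0-1)(1+\ee\gamma/p)}\le N^{\ee/p}$. Hence $m_{s_0}\le4N^{-\ee/(1+\ee\gamma/p)}\le4r_n$, and \eqref{eq:sum} is proved.

For $1\le s\le S$, fix a cover of $\Ll$ by at most $\exp(A2^{\gamma s})$ brackets of size at most $2^{-s}$. At level $0$ use the bracket $[-\frac12,\frac12]$. Given $f\in\Ll$, choose at each level a bracket containing $f$. Let $[l_s,u_s]$ be the intersection of those chosen at levels $0,\dots,s$, and set
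\[
\Delta_s=u_s-l_s,\qquad W_s=(\Qq\Pp\Delta_s^2)^{1/2},\qquad\psi=\Qq\Pp f,\qquad\psi_s=\Qq\Pp l_s .
\]
The functions $l_s$ increase with $s$, while $\Delta_s$ and $W_s$ decrease from $\Delta_0=W_0=1$. We have $\|W_s\|_{L^p(\mu)}\le2^{-s}$, so
\begin{equation}\label{eq:markov}
\mu(W_s^2)\le4^{-s},\qquad\mu(W_s>T_s)\le m_s .
\end{equation}
(For $p=\infty$ the last set is $\mu$-null.)

As $f$ varies, an object determined by the brackets chosen up to level $s$ takes at most $\exp(C2^{\gamma s})$ values. This applies to the functions
\[
\ind_{\{W_s>T_s\}},\qquad1\wedge(W_s/T_s)^2,\qquad\ind_{\{\psi_s>T_s\}} .
\]
We apply Lemma \ref{lem:comp} at generation $n-1$, noting that $N_{n-1}\ge N/2$. It provides random variables $Y_s\ge1$, not depending on $f$, such that $\E Y_s\le C$ and each of these functions $g$ satisfies
\begin{equation}\label{eq:Y}
\mu_{n-1}g\le C\mu g+m_sY_s,\qquad\mu g\le C\mu_{n-1}g+m_sY_s .
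\end{equation}
Let $Z'=T_S+\sum_{s\in\Ss}T_sm_sY_s$. By \eqref{eq:sum}, $\E Z'\le Cr_n$.

\subsection*{Step 2: from $\mu$ to $\mu_{n-1}$}

We have $0\le\psi\le1/2$ and $\psi-W_s\le\psi_s\le\psi$. Thus $\{\psi>2T_s\}\subset\{\psi_s>T_s\}\cup\{W_s>T_s\}$. By \eqref{eq:markov} and \eqref{eq:Y},
\[
\mu(\psi>2T_s)\le C\mu_{n-1}(\psi>T_s)+2m_sY_s .
\]
Since $T_0\ge1$ and $T_{s-1}/T_s\in[2,4]$, we have pointwise
\[
\psi\le2T_S+8\sum_{s\in\Ss}T_s\ind_{\{\psi>2T_s\}},\qquad\sum_{s\in\Ss}T_s\ind_{\{\psi>T_s\}}\le2\psi .
\]
As $\mu$ is invariant, these three inequalities give
\begin{equation}\label{eq:step2}
\mu^\vt f=\mu\psi\le C(\mu_{n-1}\psi+Z').
\end{equation}

\subsection*{Step 3: stopping at generation $n-1$}

On $\RR\times\RR^3$, with coordinates $(w,x,y,z)$, consider the random probabilities
\[
\widehat\pi=2^{-n}\sum_{v\in\GG_{n-1}}\sum_{i\in\{0,1\}}\delta_{(X_v,X^\vt_{vi})},\qquad
\pi=\mu_{n-1}(dw)\,\Qq(w,dx)\,\Pp(x,dy\,dz).
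\]
We regard $f$, $l_s$ and $\Delta_s$ as functions of $(x,y,z)$, and $W_s$ as a function of $w$. Then $\widehat\pi f=\mu_n^\vt f$ and $\pi f=\mu_{n-1}\psi$. With $\min\emptyset=\infty$, define
\[
\sigma(w)=\min\{s:W_s(w)>T_s\}\wedge S,\qquad a_s=l_{\sigma\wedge s},\qquad D_s=\Delta_s\ind_{\{\sigma>s\}} .
\]
Note that $\sigma\ge1$. The functions $a_s$ and $D_s$ are determined by the brackets chosen up to level $s$. The $a_s$ increase with $s$, and
\[
0\le f-a_S\le\Delta_\sigma\le1,\qquad0\le a_S-a_s\le D_s .
\]

If $\sigma=s$ and $W_s>T_s$, then $s\in\Ss$ and $W_s\le W_{s-1}\le T_{s-1}\le4T_s$. The only other possibility is that $\sigma=S$ and $W_S\le T_S$. By Cauchy--Schwarz, \eqref{eq:markov} and \eqref{eq:Y},
\begin{equation}\label{eq:rem}
\pi(f-a_S)\le\mu_{n-1}(W_\sigma)\le T_S+4\sum_{s\in\Ss}T_s\,\mu_{n-1}(W_s>T_s)\le CZ' .
\end{equation}
On $\{\sigma>s\}$ we have $W_s\le T_s$. Also $T_s^2m_s=4^{-s}m_s^{1-2/p}\le4^{1-s}$. So \eqref{eq:markov} and \eqref{eq:Y} yield
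\begin{equation}\label{eq:var}
\pi(D_s^2)\le T_s^2\,\mu_{n-1}\big(1\wedge(W_s/T_s)^2\big)\le C4^{-s}Y_s,\qquad1\le s\le S .
\end{equation}

\subsection*{Step 4: conditional chaining}

Let $F$ be a fixed function on $\RR^4$, and let $\theta>0$ satisfy $\theta\|F\|_\infty\le1$. Given $\Ff_{n-1}$, the variables
\[
\xi_v=\tfrac12\big(F(X_v,X_{v0}^\vt)+F(X_v,X_{v1}^\vt)\big),\qquad v\in\GG_{n-1},
\]
are independent. Their conditional means have average $\pi F$, and their conditional second moments have average at most $\pi(F^2)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
\[
\E\exp\Big(\theta2^{n-1}\big(\pi F-\widehat\pi F-\theta\pi(F^2)\big)\Big)\le1 .
\]
By \eqref{eq:soft}, for at most $e^h$ such functions with $h\ge1$,
\begin{equation}\label{eq:offset}
\E\max_F\big(\pi F-\widehat\pi F-\theta\pi(F^2)\big)_+\le\frac{4h}{\theta N}.
\end{equation}

Let $s_1\in\{1,\dots,S\}$ be the least integer with $2^{-s_1}\le N^{-1/(2+\gamma)}$, and let $K_s=2^{-s}t_s^{-1/2}$. Then $K_st_s=4^{-s}/K_s=2^{-s(1-\gamma/2)}N^{-1/2}$. As $\gamma<2$,
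\begin{equation}\label{eq:sum2}
4^{-s_1}+t_{s_1}+\sum_{s=s_1}^{S-1}K_st_s\le CN^{-2/(2+\gamma)}\le Cr_n .
\end{equation}
Set $\tau=\min\{s\ge s_1:D_s>K_s\}\wedge S$ and $F_s=(a_{s+1}-a_s)\ind_{\{\tau>s\}}$ for $s_1\le s<S$. Then $0\le F_s\le D_s\wedge K_s$, and $F_s$ is determined by the brackets chosen up to level $s+1$. Moreover,
\begin{equation}\label{eq:chain}
f\ge a_\tau=a_{s_1}+\sum_{s=s_1}^{S-1}F_s,\qquad
a_S-a_\tau\le\sum_{s=s_1}^{S-1}D_s\ind_{\{\tau=s\}}\le\sum_{s=s_1}^{S-1}\frac{D_s^2}{K_s}.
\end{equation}

Apply \eqref{eq:offset} to the functions $a_{s_1}$ with $\theta=1/12$, and to the functions $F_s$ with $\theta=1/K_s$. We obtain nonnegative variables $U$ and $U_s$, not depending on $f$, such that $\E U\le Ct_{s_1}$, $\E U_s\le CK_st_s$ and
\[
\widehat\pi a_{s_1}\ge\pi a_{s_1}-\tfrac1{12}\pi(a_{s_1}^2)-U,\qquad
\widehat\pi F_s\ge\pi F_s-\frac{\pi(D_s^2)}{K_s}-U_s .
\]
Write $a_{s_1}=f-(f-a_S)-(a_S-a_{s_1})$ and use $\pi(f^2)\le2\pi f$. This gives
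\[
\pi(a_{s_1}^2)\le6\pi f+3\pi(f-a_S)+3\pi(D_{s_1}^2).
\]
Combining the last two displays with \eqref{eq:chain}, we get
\[
\widehat\pi f\ge\tfrac12\pi f-2\pi(f-a_S)-\pi(D_{s_1}^2)-U-\sum_{s=s_1}^{S-1}\Big(\frac{2\pi(D_s^2)}{K_s}+U_s\Big).
\]
By \eqref{eq:rem}, \eqref{eq:var} and \eqref{eq:sum2}, the subtracted terms add up to at most a variable $Z''$ that does not depend on $f$ and satisfies $\E Z''\le Cr_n$. Thus $\mu_{n-1}\psi\le2(\mu_n^\vt f+Z'')$. Together with \eqref{eq:step2}, this proves the theorem with $Z_n=Z''+Z'/2$.\qed

\subsection{Proof of Lemma \ref{lem:comp}}

Put $\omega=(h/N_n)^{\ee}$. We may assume that $\omega<1$, since otherwise the claim is trivial.

\subsection*{The uniform case}

Increasing $\rho$ if necessary, we assume $\rho\ge1/4$. Fix an integer $l\ge0$ with $LR\alpha^l\le1/4$. For $g\in\mathcal A$, let $r=\mu g\vee\omega$, and let $m\ge0$ be the least integer with $\rho^m\le r$. Then $r\le\rho^{m-1}$, and $m\le n$ because $\rho^n\le\omega$. Integrating \eqref{eq:rho} over the level sets of $g$ gives $\|\Qq^jg\|_\infty\le L(r+\rho^j)$, which also holds for $j=0$. We take $j=m$ and then apply \eqref{eq:unif} to $\Qq^mg$. This yields
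\begin{equation}\label{eq:twosided}
\Qq^mg\le2Lr,\qquad\Qq^{m+l}g\ge\mu g-\frac r2\ge\frac{\mu g-\omega}2 .
\end{equation}

For $j\le m+l$ we have $r\le C\rho^j$. Hence
\begin{equation}\label{eq:b}
\sum_{j=0}^{m+l}2^j\|\Qq^jg\|_\infty\le C\sum_{j=0}^m(2\rho)^j\le b,\qquad\text{where }b=C\,\frac{2^n\omega}h .
\end{equation}
The last inequality is checked in three cases.
\begin{itemize}
\item If $\rho<1/2$, then $2^n\omega/h=1$ and the sum is bounded.
\item If $\rho=1/2$, then $2^n\omega/h=n$ and the sum is $m+1\le2n$.
\item If $\rho>1/2$, then $2^n\omega/h=\omega^{1-1/\ee}$ and $(2\rho)^m=(\rho^m)^{1-1/\ee}\le(\rho\omega)^{1-1/\ee}$.
\end{itemize}
Note that $b$ does not depend on $g$.

Next we bound a Laplace transform one generation at a time, as is done for centred sums in \cite{BDG,BHO}. We claim that for $|\theta|=1/(16b)$ and $0\le k\le m+l$,
\begin{equation}\label{eq:laplace}
\Lambda_k(x):=\E_x\exp\Big(\theta\sum_{u\in\GG_k}g(X_u)\Big)\le\exp\Big(\big(\theta+\tfrac12|\theta|\big)2^k\Qq^kg(x)\Big).
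\end{equation}
Let $\varepsilon_j=4|\theta|2^j\|\Qq^jg\|_\infty$, so that $\sum_{j\le m+l}\varepsilon_j\le1/4$ by \eqref{eq:b}. Define $\theta_0=\theta$ and $\theta_{j+1}=\theta_j+2|\theta|\varepsilon_j$. Then $\theta\le\theta_j\le\theta+|\theta|/2$. Since $g\ge0$, it is enough to prove that $\Lambda_j\le\exp(\theta_j2^j\Qq^jg)$.

This is an equality for $j=0$. Assume it for some $j<m+l$, and set $\zeta=\theta_j2^{j+1}\Qq^jg$. Then $|\zeta|\le\varepsilon_j$, so
\[
\Lambda_j^2\le e^\zeta\le1+\zeta+\varepsilon_j|\zeta|\le1+\theta_{j+1}2^{j+1}\Qq^jg .
\]
By the branching property and the inequality $2st\le s^2+t^2$,
\[
\Lambda_{j+1}(x)=\int\Lambda_j(y)\Lambda_j(z)\,\Pp(x,dy\,dz)\le\Qq(\Lambda_j^2)(x)\le\exp\big(\theta_{j+1}2^{j+1}\Qq^{j+1}g(x)\big).
\]
This proves \eqref{eq:laplace}.

Now let $\theta=1/(16b)$. We condition on $\Ff_{n-m}$ and use \eqref{eq:laplace} with $k=m$, together with \eqref{eq:twosided}. This gives
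\[
\E\exp\Big(\theta2^n\big(\mu_ng-3L\mu g-3L\omega\big)\Big)\le1 .
\]
If $m+l\le n$, the same argument with $-\theta$ and $k=m+l$ gives
\[
\E\exp\Big(\theta2^n\big(\tfrac14(\mu g-\rho^{-l}\omega)-\mu_ng\big)\Big)\le1 .
\]
If $m+l>n$, this last inequality is trivial, because $\mu g\le\rho^{m-1}\le\rho^{n-l}\le\rho^{-l}\omega$. Since $h/(\theta2^n)=C\omega$, the lemma follows from \eqref{eq:soft}.

\subsection*{The non-uniform case}

Let $k$ be the largest integer with $(2/\alpha)^k\le2^n/h$. Then $0\le k\le n$. Since $\alpha=(2/\alpha)^{-\ee}$, we have $h2^{k-n}\le\alpha^k\le\omega/\alpha$.

Given $\Ff_{n-k}$, the variable $\mu_ng$ is an average of $2^{n-k}$ independent variables with values in $[0,1]$. Its conditional mean is $G_g=\mu_{n-k}(\Qq^kg)$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Therefore
\[
\E e^{2^{n-k}(\mu_ng-2G_g)}\le1,\qquad\E e^{2^{n-k}(G_g/2-\mu_ng)}\le1 .
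\]
By \eqref{eq:soft}, the maxima over $\mathcal A$ of $(\mu_ng-2G_g)_+$ and $(G_g-2\mu_ng)_+$ have expectation at most $C\omega$. Finally, $\max_g|G_g-\mu g|\le\alpha^k\mu_{n-k}V$, whose expectation is at most $R\alpha^k\le C\omega$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

The model is a union of finite blocks, one for each $n\ge1$. Within a block, a lineage leaves a central state along one of $m$ paths of length $j$. An unknown sign is stored at the end of each path, in the dependence between the two daughters.

\subsection*{Step 1: the blocks}

A block has parameters $j,m\in\{1,2,\dots\}$, $a\in(0,1)$, $b\in(0,1]$ and $\eta\in(0,\frac12]$. On the set of labels $E=\{o\}\cup(\{1,\dots,m\}\times\{1,\dots,j\})$, define a Markov matrix $q$ by
\[
q\big(o,(i,1)\big)=a/m,\qquad q\big((i,k),(i,k+1)\big)=b\quad(k<j),
\]
the rest of each row being sent to $o$. Its invariant law $\varpi$ is
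\[
\varpi(o)=\Big(1+a\sum_{k=0}^{j-1}b^k\Big)^{-1},\qquad\varpi(i,k)=\varpi(o)\,ab^{k-1}/m .
\]
We put $v=ab^{j-1}$.

Let $\varphi(y)=(2-|y|)_+/4$, $\chi(y)=y\varphi(y)/2$ and $\kappa(x)=1\wedge(3-|x|)_+$. Then $\varphi$ is a probability density, $|\chi|\le\varphi\le1/2$, and $\int\chi=\int\chi\varphi=0$. Give each label $s$ of each block its own centre in $6\mathbb Z$. Let $\varphi_s$, $\chi_s$, $\kappa_s$ and $I_s$ be the translates of $\varphi$, $\chi$, $\kappa$ and $[-2,2]$ to that centre. Set $q_s=\sum_{s'}q(s,s')\varphi_{s'}$, so that $q_{(i,j)}=\varphi_o$. The block consists of the functions
\begin{multline*}
\Pp_\epsilon(x,y,z)=\sum_{s\in E}\kappa_s(x)q_s(y)q_s(z)+\Big(1-\sum_{s\in E}\kappa_s(x)\Big)\varphi_o(y)\varphi_o(z)\\
+\eta\sum_{i=1}^m\epsilon_i\,\kappa_{(i,j)}(x)\chi_o(y)\chi_o(z),\qquad\epsilon\in\{-1,1\}^m .
\end{multline*}

These are continuous transition densities with values in $[0,3/8]$. They share the same kernel $\Qq$. The density $\Qq(x,\cdot)$ is always a convex combination of the $q_s$, and it equals $q_s$ for $x\in I_s$. Hence $\mu$ has density $\sum_s\varpi(s)\varphi_s$. Almost surely every trait lies in $J=\bigcup_{s\in E}I_s$, and so has a label. Given a mother with label $s$, the labels of the two daughters are independent with law $q(s,\cdot)$. With $d_H$ the Hamming distance,
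\begin{equation}\label{eq:sep}
\nm{\Pp_\epsilon-\Pp_{\epsilon'}}^2=4\|\chi\|_2^4\,\varpi(o)\,\eta^2v\,\frac{d_H(\epsilon,\epsilon')}m .
\end{equation}

The parameters of the $n$-th block are chosen as follows.
\begin{itemize}
\item[(a)] If $\beta=2/(2+\gamma)$ and the case is not critical, take
\[
j=1,\quad a=b=\alpha,\quad m=\lceil2^{(n+3)\gamma/(2+\gamma)}\rceil,\quad\eta=m^{-1/\gamma}/2 .
\]
\item[(b)] Otherwise, under Assumption \ref{ass:U}, we have $\rho\ge1/2$. Take $a=b=\rho$ and put $\xi=\rho$.
\item[(c)] Otherwise, under Assumption \ref{ass:V}, take $a=(1-\alpha)\alpha^j/2$ and $b=1$, and put $\xi=\alpha$.
\end{itemize}
In (b) and (c) we have $1/\beta=1/\ee+\gamma/p$. There we take $\eta=1/2$ and $m=\lceil\xi^{-j\gamma/p}\rceil$, where $j$ is the least positive integer such that
\begin{equation}\label{eq:j}
\xi^{-j/\beta}\ge2^{n+3},\qquad\text{or, in the critical case,}\qquad j2^{j/\beta}\ge2^{n+5}.
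\end{equation}
In (c), $aj\le a\sum_{k=1}^j\alpha^{-k}\le1/2$. In all cases,
\begin{equation}\label{eq:param}
\varpi(o)\ge\frac{1-\alpha}2,\qquad m\le2(\eta v^{1/p})^{-\gamma},\qquad\eta^2v\ge c\,r_n .
\end{equation}
The first two bounds are immediate, and so is the third in (a). In (b) and (c) the third follows from $v\ge c\,\xi^j$ and the minimality of $j$. In the critical case one first notes that $2^{3j}\ge2^{n+5}$, so that $j-1\ge n/3$, and minimality then gives $2^{(j-1)/\beta}\le3\cdot2^{n+5}/n$.

\subsection*{Step 2: ergodicity}

In (a) and (b) we have the minorization $\Qq(x,\cdot)\ge(1-a)\varphi_o$. It gives \eqref{eq:unif} with constant $2$ and rate $a\le\alpha$. In (b), this implies \eqref{eq:rho} with $L=2$. In (a) we have $q(s,s')\le\varpi(s')/\varpi(o)\le2\varpi(s')$. So \eqref{eq:rho} holds with $L=2$ for every $\rho\ge0$, and Assumption \ref{ass:V} holds with $V=2$.

In (c), let $u_t=q^t(o,o)$ for $t\ge0$ and $u_t=0$ for $t<0$. Then $q^t(o,(i,k))=au_{t-k}/m$, so $u_t+a\sum_{k=1}^ju_{t-k}=1$ for $t\ge0$. Hence $z_t=u_t-\varpi(o)$ satisfies $z_t=-a\sum_{k=1}^jz_{t-k}$ for $t\ge0$, and $|z_t|\le\alpha^t$ for $t<0$. By induction,
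\[
|z_t|\le a\sum_{k=1}^j|z_{t-k}|\le\alpha^t/2,\qquad t\ge0 .
\]
Thus $\sum_s|q^t(o,s)-\varpi(s)|\le\alpha^t$. From $(i,k)$ the chain reaches $o$ in exactly $j-k+1$ steps. So the first inequality of Assumption \ref{ass:V} holds with $V=2$ on $I_o$, $V=2\alpha^{-(j-k+1)}$ on $I_{(i,k)}$, and $V=2\alpha^{-j}$ outside $J$. The second holds because $\mu\Qq^tV=\mu V\le2+2a\sum_{k=1}^j\alpha^{-k}\le3$.

\subsection*{Step 3: entropy}

Fix $\Pp$ in some block. The associated seminorm $d_p$ depends only on restrictions to $J^3$, so all brackets may be taken equal to $[0,1]$ outside $J^3$. The members $g$ of the other blocks vanish on $J^3$ and satisfy $\bar g=\|\varphi\|_2^4$ on $J$. Also, $\overline{\Pp_\epsilon}$ does not depend on $\epsilon$, because $\int\chi\varphi=0$. Thus two brackets of size zero cover $\overline\Gg$, and one bracket of size zero covers all the other blocks.

Let $J'=\bigcup_iI_{(i,j)}$. On $J^3$, the bracket $[\min_\epsilon\Pp_\epsilon,\max_\epsilon\Pp_\epsilon]$ has width at most $\eta\ind_{J'}(x)$. Since $\Qq\ind_{J'}\le1$, $p\ge2$ and $\mu\Qq\ind_{J'}=\mu(J')\le v$, its size is at most $\eta v^{1/p}$. So two brackets cover $\Gg$ when $\delta\ge\eta v^{1/p}$. For smaller $\delta$, $2^m+1$ brackets suffice, and $m\le2\delta^{-\gamma}$ by \eqref{eq:param}. Assumption \ref{ass:ent} therefore holds with $A=3$, and part (1) is proved.

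\subsection*{Step 4: neighbouring signs are hard to distinguish}

Work in the $n$-th block. Let $\PP_\epsilon$ be the law of $(X_u)_{u\in\TT_{n+1}}$ under $\Pp_\epsilon$. Suppose that $\epsilon$ and $\epsilon'$ differ only in coordinate $i$. We show that
\begin{equation}\label{eq:aff}
\int d\PP_\epsilon\wedge d\PP_{\epsilon'}\ge c_0:=\frac{1-\alpha}4 .
\end{equation}

Consider case (a). For $x\in I_{(i,1)}$, the $\chi^2$ divergence between $\Pp_\epsilon(x,\cdot)$ and $\Pp_{\epsilon'}(x,\cdot)$ is at most $4\eta^2/(1-\eta)\le8\eta^2$. For the other $x\in J$ it is zero. By the chain rule and stationarity, the Kullback--Leibler divergence between $\PP_\epsilon$ and $\PP_{\epsilon'}$ is at most
\[
2^{n+1}\cdot\frac{8\eta^2}m=2^{n+2}m^{-(2+\gamma)/\gamma}\le\frac12 .
\]
By Pinsker's inequality, the left side of \eqref{eq:aff} is at least $1/2$.

Consider cases (b) and (c). The two likelihoods agree unless some $u\in\TT_n$ has label $(i,j)$. Condition on the root having label $o$. Such a vertex $u$ then ends a line of descent with labels $(i,1),\dots,(i,j)$, which starts in some generation $k$ with $1\le k\le n-j+1$. The expected number of labels $(i,1)$ in generation $k$ is at most $2^ka/m$. Let $\varsigma_j$ be the probability that an individual with label $(i,1)$ starts such a line. The conditional probability that $(i,j)$ occurs in $\TT_n$ is then at most
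\begin{equation}\label{eq:visit}
2^{n-j+2}\,a\,\varsigma_j/m\le2^{n+2}\,\xi^{j/\beta}\,\varsigma_j .
\end{equation}
Here we used $2^{-j}a\le\xi^{j/\ee}$, which follows from \eqref{eq:e}.

Outside the critical case, \eqref{eq:visit} is at most $1/2$ by \eqref{eq:j} and $\varsigma_j\le1$. In the critical case $b=1/2$, so $\varsigma_1=1$ and $\varsigma_{k+1}=1-(1-\varsigma_k/2)^2$. This gives $1/\varsigma_{k+1}\ge1/\varsigma_k+1/4$ and hence $\varsigma_j\le4/j$. By \eqref{eq:j}, the bound \eqref{eq:visit} is again at most $1/2$. So the left side of \eqref{eq:aff} is at least $\varpi(o)/2\ge c_0$.

\subsection*{Step 5: conclusion}

We finish with Assouad's argument (see \cite[Chapter 2]{Tsy}). Let $\widehat\epsilon$ minimize $\nm{\widetilde\Pp-\Pp_\epsilon}$ over the $n$-th block. Then for every $\epsilon$,
\[
\nm{\widetilde\Pp-\Pp_\epsilon}\ge\tfrac12\nm{\Pp_{\widehat\epsilon}-\Pp_\epsilon}.
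\]
By \eqref{eq:aff}, $\PP_\epsilon(\widehat\epsilon_i\ne\epsilon_i)+\PP_{\epsilon'}(\widehat\epsilon_i\ne\epsilon'_i)\ge c_0$ whenever $\epsilon$ and $\epsilon'$ differ only in coordinate $i$. Averaging over $i$ and $\epsilon$, we find an $\epsilon$ for which $d_H(\widehat\epsilon,\epsilon)/m$ has mean at least $c_0/2$ under $\PP_\epsilon$. This variable lies in $[0,1]$, so it is at least $c_0/4$ with probability at least $c_0/4$. On that event, \eqref{eq:sep} and \eqref{eq:param} give $\nm{\widetilde\Pp-\Pp_\epsilon}^2\ge c\,r_n$.\qed

\begin{thebibliography}{99}

\bibitem{BKW} E.~Bensimon, A.~Kontorovich and G.~Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428, 2026.

\bibitem{BP} S.~V. Bitseki Penda. Least squares estimation of the transition density in bifurcating Markov models. arXiv:2509.12906, 2025.

\bibitem{BD} S.~V. Bitseki Penda and J.-F. Delmas. Central limit theorem for bifurcating Markov chains under pointwise ergodic conditions. \emph{Ann. Appl. Probab.} 32, 2022.

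\bibitem{BDG} S.~V. Bitseki Penda, H.~Djellout and A.~Guillin. Deviation inequalities, moderate deviations and some limit theorems for bifurcating Markov chains with application. \emph{Ann. Appl. Probab.} 24, 2014.

\bibitem{BHO} S.~V. Bitseki Penda, M.~Hoffmann and A.~Olivier. Adaptive estimation for bifurcating Markov chains. \emph{Bernoulli} 23(4B):3598--3637, 2017.

\bibitem{BO} S.~V. Bitseki Penda and A.~Olivier. Autoregressive functions estimation in nonlinear bifurcating autoregressive models. \emph{Stat. Inference Stoch. Process.} 20, 2017.

\bibitem{CS} R.~Cowan and R.~Staudte. The bifurcating autoregression model in cell lineage studies. \emph{Biometrics} 42, 1986.

\bibitem{DM} N.~Deb and D.~Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978, 2024.

\bibitem{Guyon} J.~Guyon. Limit theorems for bifurcating Markov chains. Application to the detection of cellular aging. \emph{Ann. Appl. Probab.} 17, 2007.

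\bibitem{Hen} H.~Hennion. Quasi-compactness and absolutely continuous kernels, applications to Markov chains. arXiv:math/0606680, 2006.

\bibitem{Lacour} C.~Lacour. Adaptive estimation of the transition density of a Markov chain. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43, 2007.

\bibitem{Men} S.~Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.

\bibitem{Oss} M.~Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15, 1987.

\bibitem{Sart} M.~Sart. Estimation of the transition density of a Markov chain. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 2014.

\bibitem{Sug} M.~Sugiyama, I.~Takeuchi, T.~Suzuki, T.~Kanamori, H.~Hachiya and D.~Okanohara. Least-squares conditional density estimation. \emph{IEICE Trans. Inf. Syst.} E93-D, 2010.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

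\bibitem{vdG} S.~van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{ZT} I.~Ziemann and S.~Tu. Learning with little mixing. arXiv:2206.08269, 2022.

\end{thebibliography}

\end{document}
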